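# Minimum-cost redundant routing with regional SRLG-diverse constraints in planar networks: face and side models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study redundant multicast routing with shared risk link group (SRLG)-diverse constraints on directed planar networks. Every SRLG is assumed to be regional, that is, connected in the dual graph, and the paths to each destination must also be node-disjoint. For one source and one destination, we give a polynomial-size linear program that is exact for any number of paths. For fixed numbers of trees and destinations, we reduce the problem without loss to polynomially many instances of Min 2CNF Deletion. This yields a polynomial feasibility test and a randomized $O(\sqrt{\log n})$-approximation. Conversely, two sources and one destination already encode Min 2CNF Deletion. If the numbers are fixed and all trees start at one node, minimum cuts produce a diverse routing that costs no more than the best trees, although its paths may re-merge.

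**Keywords** Multicast · Shared risk link groups · Planar networks · Disjoint paths · Min 2CNF Deletion

## 1 Introduction

Let $G=(V,E)$ be a connected loopless network drawn on the sphere without crossings. Each link gives two opposite arcs. An arc $a$ has a cost $c_a\in\mathbb Q_{\ge0}\cup\{\infty\}$, where infinite costs model one-way links. We are given $k\ge2$ sources $s_1,\dots,s_k$, not necessarily distinct, and a set $D$ of other nodes called destinations. Each $d\in D$ has a list $B_d$ of *shared risk link groups (SRLGs)*. Every SRLG is a *region*: a set of links whose dual edges form a connected subgraph of the dual graph.

Paths from $s_1,\dots,s_k$ to $d$ are *diverse* if no two of them share a link, share a node other than $d$ or a common source, or meet the same member of $B_d$. A *tree solution* consists of finite-cost arborescences $T_1,\dots,T_k$, rooted at the sources and reaching $D$, whose paths to each destination are diverse. We write OPT for the minimum of $\sum_i c(T_i)$ and $n$ for the input size.

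With $k=2$ and one list for all destinations, this is the problem RMR-SRLGD of Liang and Chaovalitwongse [7]. Planarity, regional SRLGs and node-disjointness are our three standing assumptions. They are not made in [7].

That paper compares the linear programming (LP) bounds of edge-based, path-based and tree-based models. None of them comes with a guarantee relative to OPT, and for arbitrary SRLGs even finding two diverse paths is NP-complete [4]. Regions model the failures caused by a disaster in a connected area. For one source and one destination in a planar network, the maximum *number* of node-disjoint or non-crossing region-disjoint paths can be found in polynomial time [2,11]; see also [8]. Minimizing their total *cost* is listed as open in [12], and we know of no later solution. For ordinary disjoint paths with a fixed number of terminal pairs in a planar digraph, Schrijver solved the feasibility problem [9,10]. Costs can be minimized when the sources lie on one face and the sinks on another [3].

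We prove the following under the standing assumptions.

1. For one source and one destination, a compact LP gives the cheapest $k$ diverse paths, with $k$ part of the input (Theorem 1).
2. For fixed $k$ and $|D|$, the existence of a tree solution is decidable in polynomial time, and a randomized algorithm approximates OPT within $O(\sqrt{\log n})$ (Theorem 2). The problem has the same approximability as Min 2CNF Deletion, up to a constant factor and a polynomial change of size (Theorem 4).
3. For fixed $k$ and $|D|$ and a common source, a diverse routing of cost at most OPT can be found in polynomial time, if paths are allowed to re-merge (Theorem 3).

With destination-dependent lists, the bound on $|D|$ in the second result and the re-merging in the third are unavoidable unless P = NP (Theorem 5).

Face potentials are classical [6] and are used for regional feasibility in [2]. Enumerating homotopy classes, and the use of 2-SAT for feasibility, go back to Schrijver [9,10]. Our main step is to express both costs and regional conflicts by two-literal clauses that record the side of a lifted path on which a face lies.

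As in [7], $LM$ is the linear relaxation of a model $M$, and $\nu$ denotes an optimal value. The faces to the left and right of an arc $a$ are $L(a)$ and $R(a)$. For each region $b$ we fix a curve $\gamma_b$ that avoids the nodes and crosses exactly the links of $b$, each at most twice. An Euler tour of the doubled dual subgraph provides one. A single link is a region, and so is the *star* of all links at a node.

Section 2 gives the face-based model and Sect. 3 gives two side-based models. Section 4 contains the hardness results, and Sect. 5 concludes.

## 2 Face-based model

Here all sources equal $s$ and $D=\{d\}$. A flow is an antisymmetric function on arcs that is conserved outside $\{s,d\}$. We use the following notation.

- $\mathcal B$ consists of $B_d$, all single links, and the stars of the nodes other than $s$ and $d$. Paths are diverse exactly when no member of $\mathcal B$ meets two of them.
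- $\phi_0$ sends $k$ units along one fixed $s$–$d$ path, chosen without regard to costs.
- $\pi_f$ is a variable for each face $f$, and $\phi_\pi(a)=\phi_0(a)+\pi_{L(a)}-\pi_{R(a)}$.
- For a curve $W$, the flux $\phi(W)$ is the sum of $\phi(a)$ over its crossings, where $a$ is the arc crossed from left to right. If $W$ runs from face $f$ to face $f'$, then $\phi_\pi(W)=\phi_0(W)+\pi_f-\pi_{f'}$.

The face-based model is

$$(M_F)\qquad \min \sum_{a:\,c_a<\infty} c_ay_a \tag{1}$$

$$\text{s.t.}\quad y_a\ge\phi_\pi(a),\quad y_a\ge0\qquad\text{for all arcs }a, \tag{2}$$

$$y_a=0\qquad\text{if }c_a=\infty, \tag{3}$$

$$-1\le\phi_\pi(W)\le1\qquad\text{for all }b\in\mathcal B\text{ and subcurves }W\text{ of }\gamma_b, \tag{4}$$

$$\pi\ \text{integer}. \tag{5}$$

Subcurves start and end in faces, so Eq. 4 has $O(|b|^2)$ distinct constraints for each region $b$.

**Theorem 1** *For one source, one destination and any $k\ge2$, we have $\nu(LM_F)=\nu(M_F)=\mathrm{OPT}$. Optimal diverse paths can be found in polynomial time.*

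*Proof* Take $k$ diverse paths. Their sum differs from $\phi_0$ by an integer circulation, so by planar duality it equals $\phi_\pi$ for an integer $\pi$. A subcurve of $\gamma_b$ that crosses a path $P$ crosses no other path $P'$. Since $P\cup P'$ is a Jordan curve, its crossings of $P$ alternate in direction. Thus Eq. 4 holds and $\nu(M_F)\le\mathrm{OPT}$.

Conversely, let $\pi$ be integer and feasible. The single-link regions give $|\phi_\pi|\le1$. Give each arc $a$ of flow 1 the color $\pi_{L(a)}\bmod k$.

Along a curve starting in a face $f$, define the *running value* as $\pi_f$ minus the flux so far. Since $\phi_0\equiv0\pmod k$, the running value is congruent to the potential of the current face. It is larger by one on the left of a colored arc than on its right. By Eq. 4, it takes at most two consecutive values along $\gamma_b$. Hence all colored arcs in a region $b\in\mathcal B$ have the same color.

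Applied to stars, this shows that each color class is a flow. During one counterclockwise turn around $s$, the running value rises by $k$ in steps of at most one. An outgoing arc of color $i$ is a step up to a value congruent to $i$. An incoming arc of color $i$ is a step down from such a value. Each color class therefore has value 1 and contains a directed $s$–$d$ path. These paths are diverse and cost at most the objective value.

Finally, let $\pi$ be fractional and feasible. Replace every $\pi_f$ by $\lfloor\pi_f+\theta\rfloor$, with one uniform $\theta\in[0,1)$. Each difference of potentials is rounded to an adjacent integer and keeps its expectation. Integer bounds on differences are therefore preserved. So is the expectation of $\max\{0,\phi_\pi(a)\}$, since this function is linear between consecutive integers. Some $\theta$ gives an integer solution of no larger cost, and only polynomially many values need to be tried. □

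## 3 Side-based models

We now allow arbitrary sources and destinations. We guess the shape of the trees and the way their paths wind around the special nodes. The remaining choices will be Boolean.

### 3.1 Segments and their lifts

Take a tree solution and delete the arcs that lead to no destination. Let $J$ consist of the sources, the destinations and the branching nodes of all trees. Then $h=|J|\le(k+1)|D|$. Cutting every tree at all its nodes in $J$ leads to the following definitions.

- A *skeleton* consists of a set $J$ of $h\le(k+1)|D|$ *junctions* and abstract arborescences $K_1,\dots,K_k$ on subsets of $J$. Each $K_i$ is rooted at $s_i$ and contains $D$. The paths to $d$ in two different $K_i$ share no junction other than $d$ or a common source.
- The arcs of the $K_i$ are *segments*. A *routing* assigns to each segment $\sigma$ a directed path $P_\sigma$ of $G$ between its ends, with no junction in its interior.
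- The *basic* regions are the single links and the stars of the nodes outside $J$.
- Two segments of the same $K_i$ *conflict* on every basic region. Two segments of different arborescences that both lie on paths to $d$ conflict on every basic region and every member of $B_d$. Segments that conflict on some region are *rivals*.
- A routing is *valid* if $P_\sigma$ and $P_\tau$ never both meet a region on which $\sigma$ and $\tau$ conflict.

A valid routing of finite cost gives a tree solution of the same cost, and some optimal tree solution arises in this way. There are $n^{O(kh)}$ skeletons. Fix one.

Remove a small open disk around each junction and call the remaining surface $\Sigma$. The points where links reach these holes are *ports*. A path $P_\sigma$ becomes a simple curve between two ports. In a valid routing, the curves of rivals are disjoint.

Walk closely around a spanning tree of $G$, touching each hole once. This gives $h-1$ disjoint curves, called *seams*, that join the holes in a row. They avoid nodes and ports, and together they cross each link at most twice. Cutting $\Sigma$ along the seams leaves a disk $\Delta$.

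The universal cover $\tilde\Sigma$ consists of copies of $\Delta$, called *sheets*, glued along seams in the pattern of a tree. Fix a base sheet. Let $\tilde G$ be the lift of $G\cap\Sigma$. The components of $\tilde\Sigma\setminus\tilde G$, which are the lifted faces, are *cells*. We use $L$, $R$ and $c$ for lifted arcs as well.

The next lemma is the standard count of curves in normal position. We include it because we also need it for initial parts of paths.

**Lemma 1** *Consider at most $h$ disjoint simple curves in $G\cap\Sigma$, each starting at a port and ending at a port or on a seam. Lift each of them from the base sheet. In time $n^{O(h)}$ one can compute a list that contains the tuple of lifted end points of every such family.*

*Proof* Choose the end points in $\Sigma$ in one of $n^{O(h)}$ ways, and subdivide the seams at them. This leaves $O(h)$ open seam pieces, each appearing twice on the boundary of $\Delta$. The curves cross the seams at most $2|E|$ times and become disjoint chords of $\Delta$.

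If some chord has both ends on the same copy of a piece, push an innermost such chord across the seam. The curves stay simple and disjoint, two crossings disappear, and the lifted end points do not move. Repeat this as long as possible.

Now regard the copies of the pieces and of the end points as $O(h)$ vertices on the boundary of $\Delta$. The pairs joined by chords form a simple outerplanar graph. Hence there are $O(h)$ such pairs, each with $O(n)$ chords. As chords do not cross, these multiplicities determine the order of the chord ends along every piece. They therefore determine the sequence of seams crossed by each curve. We enumerate the multiplicities and trace the curves. □

Let $\Omega$ be the union of all sheets that contain a listed point and all sheets between these and the base sheet. It is a closed disk made of $n^{O(h)}$ sheets. Let $\Omega^\circ$ be $\Omega$ without its boundary circle. Lemma 1 applies to every initial part of $P_\sigma$ that ends on a seam. Hence the lift of $P_\sigma$ from the base sheet lies in $\Omega^\circ$, apart from its ends.

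A *guess* selects one listed tuple for each $K_i$, and thereby lifted end ports $p_\sigma,q_\sigma$ for every segment. We require that these lie over the correct holes and that rivals share no port of $\Sigma$. There are $n^{O(kh)}$ guesses, and every valid routing agrees with one of them.

### 3.2 Full side-based model

Fix a guess. A simple curve from $p_\sigma$ to $q_\sigma$ through $\Omega^\circ$ splits $\tilde\Sigma$ into a left side, coded 1, and a right side, coded 0. For a point outside $\Omega^\circ\cup\{p_\sigma,q_\sigma\}$, the side does not depend on the curve. Indeed, the two ports split the boundary circle into two arcs, and each component of $\tilde\Sigma\setminus\Omega$ is attached along a single seam. We call this the *forced side* of the point.

The model uses the following variables and parameters.

- $x_\sigma(f)$ is a binary variable for each cell $f\subseteq\Omega^\circ$. For any other cell, it is the constant given by the forced side of its points outside $\Omega^\circ$. If such a cell has points of both forced sides, no routing agrees with the guess, and we discard it.
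- A lifted arc $a$ is *used* by $\sigma$ if $x_\sigma(L(a))=1$ and $x_\sigma(R(a))=0$.
- A *wall* of $\sigma$ is a pair $\alpha=(\sigma,g)$, where $g$ is a deck transformation. It represents the lift from $gp_\sigma$ to $gq_\sigma$. We put $\Omega_\alpha=g\Omega$ and $x_\alpha(f)=x_\sigma(g^{-1}f)$.
- For walls $\alpha,\beta$ of rivals, $\epsilon(\alpha,\beta)$ is the forced side, with respect to $\alpha$, of the first port of $\beta$.
- $\tilde\gamma_b$ is one fixed lift of $\gamma_b$.

The full side-based model is

$$(M_{S1})\qquad\min\sum_\sigma\ \sum_{a\text{ used by }\sigma}c_a \tag{6}$$

$$\text{s.t.}\quad x_\alpha(f)=\epsilon(\alpha,\beta)\quad\text{or}\quad x_\beta(f')=\epsilon(\beta,\alpha). \tag{7}$$

Equation 7 is imposed whenever the segments of $\alpha$ and $\beta$ conflict on $b$, the curve $\tilde\gamma_b$ visits the cells $f$ and $f'$, and $\tilde\gamma_b\cup\Omega_\alpha\cup\Omega_\beta$ is connected. It says that the curve does not reach beyond both walls. The connectivity condition leaves $n^{O(h)}$ constraints.

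If a lifted link has a point outside $\Omega^\circ\cup\{p_\sigma,q_\sigma\}$, both adjacent cells take the forced side of that point. Thus all arcs used by $\sigma$ lie in $\Omega^\circ\cup\{p_\sigma,q_\sigma\}$. In particular, they touch no other port.

An arc is used exactly when the clause $\neg x_\sigma(L(a))\vee x_\sigma(R(a))$ is false. Therefore $M_{S1}$ is a weighted instance of Min 2CNF Deletion of size $n^{O(h)}$, in which some clauses are mandatory.

**Lemma 2** *(a) A valid routing that agrees with the guess gives a solution of $M_{S1}$ of the same cost. This solution satisfies Eq. 7 even without the connectivity condition.*

*(b) Every solution of $M_{S1}$ gives a valid routing of no larger cost.*

*Proof* (a) Let $x_\sigma(f)$ be the side of the lifted path on which $f$ lies. The used arcs are exactly the arcs of that lift, so the costs agree.

Let $\alpha$ and $\beta$ be walls whose segments conflict on $b$. Their lifted paths are disjoint. Call the side of each that contains the other its *near* side. The far side of $\alpha$, together with the path of $\alpha$, is connected and avoids the path of $\beta$. It therefore lies on the near side of $\beta$, and the same holds with the roles exchanged.

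If Eq. 7 fails, then $f$ is on the far side of $\alpha$ and $f'$ is on the far side of $\beta$. The part of $\tilde\gamma_b$ between them crosses both lifted paths. Both segments then meet $b$, contrary to validity.

(b) The function $x_\sigma(L(a))-x_\sigma(R(a))$ is conserved at every lifted node, because its sum around the node telescopes. By the forced sides, one unit leaves $p_\sigma$, one unit enters $q_\sigma$, and nothing passes any other port. So the used arcs contain a directed path from $p_\sigma$ to $q_\sigma$. Its projection is a walk with no interior junction, which we shorten to a path $P_\sigma$. The total cost is at most the value of Eq. 6.

Suppose that $P_\sigma$ and $P_\tau$ both meet a region $b$ on which they conflict. Then $\tilde\gamma_b$ crosses a translate of an arc used by $\sigma$. For the corresponding wall $\alpha$, the disk $\Omega_\alpha$ meets $\tilde\gamma_b$, and $x_\alpha$ takes both values on the cells of $\tilde\gamma_b$. The same holds for a wall $\beta$ of $\tau$. We can therefore choose $f$ and $f'$ that violate an imposed constraint, a contradiction. □

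Nothing in this argument changes if each tree has its own costs.

**Theorem 2** *In time $n^{O(k^2|D|)}$ one can decide whether a tree solution exists. If one exists, a randomized algorithm with the same time bound finds, with high probability, one of cost $O\big(\sqrt{k|D|\log n}\,\big)\cdot\mathrm{OPT}$.*

*Proof* By Lemma 2, OPT is the minimum of $\nu(M_{S1})$ over all skeletons and guesses. Whether a value is finite, and whether it is zero, are 2-SAT questions.

For the remaining case we use the result of Agarwal et al. [1]. Given a 2CNF formula of size $N$, it finds in randomized polynomial time an assignment that violates $O(\sqrt{\log N})$ times the minimum number of clauses.

Weights are removed in the usual way. Guess the largest weight $w>0$ violated by an optimum, and make all heavier clauses mandatory. If there are $M$ clauses, repeat a clause of weight $c\le w$ exactly $\lceil cM/w\rceil$ times. This loses a factor of at most two. Repeat each mandatory clause so often that the guarantee prevents its violation; polynomially many copies suffice. The resulting size is $N=n^{O(h)}$. □

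**Corollary 1** *For every fixed number of terminal pairs, the problem of joining the pairs by node-disjoint paths of minimum total cost in a planar digraph with nonnegative costs has a randomized polynomial-time $O(\sqrt{\log n})$-approximation.*

*Proof* Take the terminals as junctions and the pairs as segments, and let all segments conflict on all basic regions. They form a single family in Lemma 1. The proofs of Lemma 2 and Theorem 2 apply unchanged. □

### 3.3 Monotone side-based model

Suppose now that all sources equal $s$. The model $M_{S2}$ is obtained from $M_{S1}$ by keeping Eq. 7 only when $\epsilon(\alpha,\beta)\ne\epsilon(\beta,\alpha)$. Every remaining clause is an implication between variables or constants, so $M_{S2}$ is a minimum cut problem.

For a solution $x$, let $H_i$ be the set of projections of all arcs used by the segments of $K_i$. These sets may contain conflicting arcs. The next lemma shows that each destination can avoid the conflicts.

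**Lemma 3** *Suppose that all sources equal $s$ and that some valid routing agrees with the guess. Then for every solution $x$ of $M_{S2}$ and every $d\in D$, there are diverse $s$–$d$ paths $Q_i\subseteq H_i$.*

*Proof* Let $x^0$ be the assignment of the valid routing.

We first observe that $x$ satisfies Eq. 7 whenever $\tilde\gamma_b\cup\Omega_\alpha\cup\Omega_\beta$ is disconnected. If $\tilde\gamma_b$ meets neither disk, both values are forced, and Lemma 2(a) applies. Otherwise we may assume that $\tilde\gamma_b\cup\Omega_\beta$ is connected and avoids $\Omega_\alpha$. Then $x_\alpha(f)=\epsilon(\alpha,\beta)$. We may therefore ignore the connectivity condition.

*Levels.* The $k$ paths to $d$ in the valid routing divide the sphere into $k$ sectors. Renumber the trees modulo $k$ so that the path $P_i$ has sector $i$ on its left and sector $i+1$ on its right. From now on, consider only the walls of segments of these paths, and identify each wall with its lifted path.

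These walls are pairwise disjoint, and each separates $\tilde\Sigma$. The components of their complement, called *chambers*, therefore form a tree whose edges are the walls. Give each chamber an integer *level*, congruent to its sector, so that the level rises by one from the left of a wall to its right. The *height* of a wall is the level on its left. A wall of height $t$ lies over $P_{t\bmod k}$.

A deck transformation $g$ shifts all levels by some $\chi(g)\in k\mathbb Z$. A counterclockwise turn around $s$ has $\chi=-k$. A turn around any node other than $s$ and $d$ has $\chi=0$.

*Sinks.* The walls of height $t$ cut $\tilde\Sigma$ into *$t$-blocks*, which again form a tree. A block is *low* if its levels are at most $t$, and *high* otherwise. Low blocks lie to the left of their bounding walls, and high blocks to the right.

Given a cell $f$, direct each wall $\alpha$, as an edge of this tree, towards its side $x_\alpha(f)$. Over all heights, only finitely many walls have $x_\alpha(f)\ne x^0_\alpha(f)$. All other walls point towards $f$. Hence there is no infinite directed path, and some $t$-block is a sink.

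Put $u_t(f)=1$ if some sink is low, and $u_t(f)=0$ otherwise. For fixed $f$, we have $u_t(f)=1$ for all large $t$ and $u_t(f)=0$ for all very negative $t$. Also $u_{t+\chi(g)}(gf)=u_t(f)$. We need two further facts.

(i) *If $u_t(f)=1$ and $u_t(f')=0$, then some wall $\alpha$ of height $t$ has $x_\alpha(f)=1$ and $x_\alpha(f')=0$.*

This holds because a low sink for $f$ is not a sink for $f'$.

(ii) *Let $b$ be basic or belong to $B_d$, and let $\tilde\gamma_b$ visit $f$ and $f'$. If $t<t'$ and $t\not\equiv t'\pmod k$, then $u_t(f)\le u_{t'}(f')$.*

Otherwise there are a low $t$-block $Z$ that is a sink for $f$ and a high $t'$-block $Z'$ that is a sink for $f'$. Let $\alpha$ and $\beta$ be the first and last walls on the shortest chamber path from $Z$ to $Z'$. They have heights $t$ and $t'$, so their segments conflict on $b$. The wall $\beta$ lies to the right of $\alpha$, and $\alpha$ lies to the left of $\beta$. Thus $\epsilon(\alpha,\beta)=0$ and $\epsilon(\beta,\alpha)=1$, and $x$ must satisfy Eq. 7 for this pair. But the two sinks give $x_\alpha(f)=1$ and $x_\beta(f')=0$, a contradiction.

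*Paths.* For an arc $a$ of $G$ with lift $\tilde a$, define

$$\psi_i(a)=\sum_{t\equiv i\ (\mathrm{mod}\ k)}\big(u_t(L(\tilde a))-u_t(R(\tilde a))\big).$$

The sum has finitely many nonzero terms and does not depend on the lift. Summed over the arcs leaving a node, it telescopes to $\sum_{t\equiv i}(u_t(gf)-u_t(f))$. Here $f$ is a cell at that node and $g$ is the counterclockwise turn around it. The result is 0 at nodes other than $s$ and $d$. At $s$ it is $\sum_{t\equiv i}(u_{t+k}(f)-u_t(f))=1$.

So $\psi_i$ is a unit flow, and its positive arcs contain a directed $s$–$d$ path $Q_i$. By (i), each arc of $Q_i$ is the projection of an arc used by a segment of $P_i$. Hence $Q_i\subseteq H_i$, and $Q_i$ visits no junction outside $P_i$.

Suppose that $Q_i$ and $Q_j$, with $i\ne j$, both meet a region $b$ that is basic or belongs to $B_d$. Then there are $t\equiv i$ and $t'\equiv j$ such that $u_t$ and $u_{t'}$ each take both values on the cells of $\tilde\gamma_b$. This contradicts (ii). The paths are therefore diverse. □

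**Theorem 3** *Suppose that all sources coincide and that a tree solution exists. In time $n^{O(k^2|D|)}$ one can find arc sets $H_1,\dots,H_k$ with $\sum_i c(H_i)\le\mathrm{OPT}$ such that every destination has diverse paths $Q_i\subseteq H_i$. The sets $H_i$ need not be trees.*

*Proof* Solve $M_{S2}$ for every skeleton and guess. Test the resulting sets for each destination separately with Theorem 2, giving tree $i$ cost 0 on $H_i$ and cost $\infty$ elsewhere. Return the cheapest family that passes all tests.

For the guess of an optimal tree solution, $\sum_i c(H_i)\le\nu(M_{S2})\le\nu(M_{S1})\le\mathrm{OPT}$. By Lemma 3 this family passes. □

Such unions of paths are the kind of solution accepted by the edge-based integer program of [7], which has no constraint against re-merging.

## 4 Computational complexity

We first show that separating the two sources already creates the full difficulty of $M_{S1}$.

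**Theorem 4** *Min 2CNF Deletion reduces, with objective values preserved, to the case of two distinct sources, one destination and regions of two links. This case is therefore NP-hard. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant.*

*Proof* Place $s_1$, $d$ and $s_2$ on a line in this order, and direct all links towards $d$.

Join $s_2$ to $d$ by a chain with two parallel links of cost 0 for each variable $z$, labelled $z$ and $\neg z$. A path through this *variable chain* is an assignment, namely the one that makes its labels true.

Join $s_1$ to $d$ by a chain with three parallel links for each clause. The outer two have cost 0 and are labelled by the literals of the clause. The middle one has cost 1.

For each clause link labelled $\ell$, create an SRLG consisting of that link and the variable link $\neg\ell$. Both border the outer face, so this is a region.

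The path from $s_1$ can pass a clause for free exactly when the assignment satisfies it. Hence OPT is the minimum number of violated clauses, and every solution gives an assignment that violates no more clauses than its cost. The last claim follows from the corresponding hardness of Min 2CNF Deletion [5]. □

On these instances the tree-based LP bound of [7] is 0. Indeed, choosing each free link with probability $1/2$ puts load 1 on every SRLG.

The next theorem explains the restrictions in Theorems 2 and 3.

**Theorem 5** *Let $k=2$, and allow the lists $B_d$ to depend on $d$.*

*(a) If $|D|$ is part of the input, deciding whether a tree solution exists is NP-complete.*

*(b) Computing OPT is NP-hard for a common source and two destinations.*

*Proof* (a) Membership in NP is clear, and we reduce from 3-SAT. For each clause $\ell_1\vee\ell_2\vee\ell_3$, place destinations $v_1,v_2,v_3$ from left to right on a common horizontal line, with arcs $v_3\to v_2\to v_1$. Put $s_1$ below the line. Add arcs $r_i=s_1\to v_i$ and, to their right, a second arc $r_4$ from $s_1$ to $v_3$.

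Put a node $w$ above the line, with an arc to every destination. In the outer face, join $s_2$ to $w$ by a link $e$ followed by a variable chain. All these arcs have cost 0. The second tree fixes one assignment.

The list of $v_i$ contains the region formed by the variable link $\neg\ell_i$, the arc $r_i$, and all arcs leaving $s_1$ to the left of $r_i$. The list of $v_1$ also contains the region formed by $e$, the arc $r_4$, and all arcs leaving $s_1$ to the right of $r_4$.

Thus $v_i$ cannot use $r_i$ when $\ell_i$ is false, and $v_1$ can never use $r_4$. If all three literals are false, the first tree must contain $r_4$ and $v_3\to v_2\to v_1$, which is forbidden. Otherwise we use $r_i$ for each true literal, and the other incoming arc available to the first tree for each false one. This gives diverse paths.

(b) We reduce from Vertex Cover on a graph with $N$ vertices and edges $1,\dots,M$. Place nodes $m_1,\dots,m_M$ from west to east. Route 1 runs east below them and ends at $d_1$. Route 2 runs west above them and ends at $d_2$. At position $j$, each route has a direct link and a two-link detour to its left through $m_j$.

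The source has two links. The link $e_1$ leads to a node with arcs to the starts of both routes. The link $e_2$ leads to a chain with two parallel links for each vertex, and the end of the chain has arcs to $d_1$ and $d_2$. This can be drawn with one crossing, between the arc to the start of route 2 and the arc from the chain to $d_1$. Put a node there. The link $e_2$ costs $N+1$, the right link of each parallel pair costs 1, and all other listed arcs cost 0.

Let $G_i$ consist of route $i$, the chain, and the links that connect them to the source and to $d_i$. It has two large faces, which contain the set $O_i$ of all other links. Put the regions $O_i\cup\{e_1\}$ and $O_i\cup\{e_2\}$ in $B_{d_i}$. They confine both paths for $d_i$ to $G_i$.

One large face of $G_i$ lies to the right of route $i$ and to the left of the chain. For each edge $j=u_1u_2$, add to $B_{d_i}$ the region formed by the links inside that face, the direct link $j$ of route $i$, and the left link of $u_i$.

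In a solution of cost at most $2N+1$, only one tree uses $e_2$. Let $U$ be the set of vertices whose right links it uses. If $U$ misses edge $j$, the other tree enters $m_j$ by two different arcs, which is impossible. Conversely, given a vertex cover $U$, let route $i$ take the detour at $j=u_1u_2$ exactly when $u_i\notin U$. This gives a tree solution. Hence OPT is $N+1$ plus the minimum size of a vertex cover. □

## 5 Conclusion

The table summarizes the results for planar networks with regional SRLGs and node-disjoint paths to each destination.

| Setting | Algorithm | Hardness ($k=2$) |
|---|---|---|
| Common source, one destination, any $k$ | Exact, by one LP | – |
| Common source, fixed numbers of trees and destinations | Cost at most OPT by minimum cuts, with re-merging | Optimal trees are NP-hard† |
| Arbitrary sources, fixed numbers of trees and destinations | Feasibility in P; randomized $O(\sqrt{\log n})$-approximation | As hard as Min 2CNF Deletion |
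| Unbounded number of destinations | – | Feasibility is NP-complete† |

† Proved for destination-dependent lists.

The face-based model is small enough to pass directly to an LP solver. The side-based models have a running time whose exponent grows with $|D|$, and we have not tested them computationally. We do not know whether this growth can be avoided. The regions in Theorem 4 may be long and thin, and we also leave open whether distinct sources can be handled exactly when all regions are geometric disks.
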